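# Domain Adaptation Bounds and Source-Only Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an unlabeled target sample can contribute to a provable guarantee on the target risk when the domains are related by a divergence. Firstly, consider any adaptation algorithm trained on $m$ labeled source and $n$ unlabeled target examples, and any sound method that bounds the target risk of its output from held-out data. We prove that a learner that never sees target data attains the expected bound, up to an arbitrarily small error, on all targets at once. Secondly, bounds that are optimized on their own sample, such as PAC-Bayesian bounds on the Gibbs risk, are attained up to a factor $2$, and this factor is optimal. No hypothesis class is involved, and any finite number of labels is allowed. When the density ratio is bounded in $L^q$ and one source label moves the bound by $O(1/m)$, the number of source examples required is $\Theta(m+n^{q/(q-1)})$. For arbitrary bounds under a bounded ratio, it is $\Theta(m(m+n))$. A single learner also competes with exponentially many bounds, without knowing which of their assumptions hold.

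## 1. Introduction

A hospital that acquires a diagnostic model trained elsewhere often has many records of its own patients and no confirmed diagnoses. It can use these records to assess the model, or to build a better one. Unsupervised domain adaptation rests on the second use. Its theory usually derives a bound on the target risk that involves unlabeled target data, and then designs an algorithm that minimizes the bound. This paper asks whether the target data were needed to reach the risk that the bound promises.

### 1.1. Approaches to the Value of Target Data

Ben-David, Shalev-Shwartz and Urner asked whether more source data can make up for missing target data [3]. The answer is positive for nearest neighbors under covariate shift, a bounded weight ratio and a Lipschitz condition on the labels. It is negative for learners confined to a given hypothesis class. Hanneke and Kpotufe [5] showed that unlabeled target data do not improve the minimax rates of their transfer model for VC classes. Hu et al. [6] observed that, for the 0-1 loss, the worst risk over an $f$-divergence ball is a monotone function of the source risk.

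A second line of work builds one predictor for many targets. Multicalibration [7] and multi-group learning [8] do so for a prescribed class of reweightings or subgroups, with a sample size governed by the complexity of that class. Dwork et al. [9] compete, on every target, with the worst hypothesis of a VC class that fits the sources.

Each of these results fixes a model, or takes a worst case over targets. They leave open the possibility that a better bound could recognize a favorable target from its sample and prove a risk that no source-only learner reaches.

### 1.2. A Standpoint Based on Certificates

The PAC-Bayesian analysis of Germain, Habrard, Laviolette and Morvant [1] makes this possibility concrete. Their second bound adds the voters' disagreement on the target to their joint error on the source, the latter weighted by a divergence $\beta_q$. When the source covers the target, a value for $\beta_q$ makes the bound fully computable. It is then a *certificate*, and their algorithm DALC minimizes it. They propose several ways to go further: learned priors, learned representations, a C-bound, estimated divergences, and multiclass versions. They also raise the problem of tuning the hyperparameters, $\beta_q$ among them, without target labels.

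We study all such refinements together, by treating the certificate as a black box. We use one feature of $\beta_q$: it cannot increase when both domains are relabeled by the same random rule.

The closest work in spirit is that of Dughmi and Pour [10, 11], who introduced certifiable error rates as a benchmark for supervised learning. For realizable binary classification without shift, they show that a supervised learner matches every certifiable semi-supervised rate, up to constant factors and an additive error, at an essentially optimal quadratic cost in sample size. Learning from refutation [12] is an earlier result of this kind. Our setting has two domains, arbitrary label noise and no hypothesis class, and the cost can be linear.

### 1.3. Paper Structure and Novelties

Our contributions are the following.

- Theorem 2 turns any finite family of certified adaptation methods into one source-only learner.
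- Corollary 1 makes the guarantee simultaneous over all targets. Corollary 2 applies it to the bound behind DALC, with the best valid hyperparameters for each target.
- Theorems 3 and 4 show that the sample sizes announced in the abstract and the factor $2$ are optimal.

The proof borrows three ideas: the pinning argument of [14, 15], the simulation of labels by a predictor from outcome indistinguishability [13], and the minimax passage from priors to learners used in [16]. The new step is a relabeling that the certificate cannot detect, and that transfers the errors of the source-only learner to its competitor.

Section 2 recalls the bound of [1], and Section 3 defines certificates. The main theorem is proved in Section 4 and applied in Section 5. Section 6 contains the lower bounds.

## 2. Domain Adaptation Related Works

### 2.1. Notations and Setting

The label set $Y$ is finite, with $|Y|\ge2$. The input space $\mathbf X$ carries a fixed $\sigma$-finite measure $\nu$, for instance the counting measure on a countable set or the Lebesgue measure on $\mathbb R^d$. No sample size below depends on $\mathbf X$ or $\nu$. A *domain* is a distribution on $\mathbf X\times Y$ whose marginal has a density with respect to $\nu$. All maps are assumed jointly measurable.

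The source and target domains are $\mathcal S$ and $\mathcal T$, with marginals $\mathcal S_{\mathbf X}$ and $\mathcal T_{\mathbf X}$. An adaptation method receives independent samples $S\sim\mathcal S^m$ and $T\sim\mathcal T_{\mathbf X}^n$, with $m,n\ge1$.

A *classifier* is a function $f:\mathbf X\to Y$. A *Gibbs classifier* $G$ predicts $y$ at $x$ with probability $G(y|x)$. Its risk and the Bayes risk are
$$
\mathrm R_{\mathcal T}(G)=\mathop{\mathbf E}_{(x,y)\sim\mathcal T}\big[1-G(y|x)\big],\qquad 
\mathrm R^*_{\mathcal T}=\mathop{\mathbf E}_{x\sim\mathcal T_{\mathbf X}}\big[1-\max_y\mathcal T(y|x)\big].
$$
A *source-only learner* maps $M$ examples drawn from $\mathcal S$ to a Gibbs classifier.

For $q\in(1,\infty]$, let $\beta_q(\mathcal T\|\mathcal S)$ be the $L^q(\mathcal S)$ norm of $d\mathcal T/d\mathcal S$, and $+\infty$ if this density does not exist. We write
$$
p=\frac q{q-1}\quad(p=1\text{ if }q=\infty),\qquad \bar p=\max\{2,p\}.
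$$
If $\beta_q(\mathcal T_{\mathbf X}\|\mathcal S_{\mathbf X})\le\beta$, Hölder's inequality gives, for every $\xi:\mathbf X\to[0,1]$,
$$
\mathbf E_{\mathcal T_{\mathbf X}}\,\xi\ \le\ \beta\,\big(\mathbf E_{\mathcal S_{\mathbf X}}\,\xi^p\big)^{1/p}\ \le\ \beta\,\big(\mathbf E_{\mathcal S_{\mathbf X}}\,\xi^2\big)^{1/\bar p}. \tag{1}
$$

### 2.2. A PAC-Bayesian Domain Adaptation Bound

Let $\rho$ be a distribution over a set $\mathcal H$ of binary voters, and $G_\rho$ its Gibbs classifier. For two voters drawn independently from $\rho$, let $\widehat{\mathrm d}_T(\rho)$ be their expected disagreement rate on $T$, and $\widehat{\mathrm e}_S(\rho)$ the expected fraction of $S$ on which both err.

**Theorem 1** (Germain et al. [1, Theorem 8], for a target covered by the source). *Suppose $\beta_\infty(\mathcal T\|\mathcal S)\le\beta$. Fix a prior $\pi$ on $\mathcal H$ and $a,b>0$, and put $a'=\frac a{1-e^{-a}}$ and $b'=\frac{\beta b}{1-e^{-b}}$. With probability at least $1-\delta$, for all $\rho$,*
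$$
\mathrm R_{\mathcal T}(G_\rho)\le \frac{a'}2\,\widehat{\mathrm d}_T(\rho)+b'\,\widehat{\mathrm e}_S(\rho)+\Big(\frac{a'}{na}+\frac{b'}{mb}\Big)\Big(2\,\mathrm{KL}(\rho\|\pi)+\ln\frac2\delta\Big). \tag{2}
$$

The guarantee of [1] for the $\rho$-weighted majority vote is twice the right-hand side.

## 3. Certificates for Domain Adaptation

### 3.1. Invariant Assumptions

A *relabeling* $K$ assigns to each $x$ a Markov kernel $K_x$ on $Y$. The domain $K\mathcal S$ is the law of $(x,y')$, where $(x,y)\sim\mathcal S$ and $y'\sim K_x(\cdot|y)$.

**Definition 1.** An *assumption* is a set $\mathcal C$ of pairs of domains. It is *invariant* if $(\mathcal S,\mathcal T)\in\mathcal C$ implies $(K\mathcal S,K\mathcal T)\in\mathcal C$ for every relabeling $K$.

By the data processing inequality, the assumption
$$
\mathcal B_{q,\beta}=\{(\mathcal S,\mathcal T):\ \beta_q(\mathcal T\|\mathcal S)\le\beta\}
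$$
is invariant, and so is an upper bound on any $f$-divergence. Covariate shift is invariant, as is every condition that involves only the two marginals. Intersections and unions of invariant assumptions are invariant.

### 3.2. Two Kinds of Guarantees

A *certificate* is a function $U(S,T)\in[0,1]$ of the two samples, and $\overline U(\mathcal S,\mathcal T)$ denotes its expectation. It is *$c$-stable*, for $c\ge1$, if changing one source label changes its value by at most $c/m$. Every certificate is $m$-stable. Stability does not restrict how $U$ depends on the source inputs or on the target sample.

The first kind of guarantee trains on one pair of samples and evaluates on another.

**Definition 2.** A *validated algorithm* under $\mathcal C$, with tolerance $\delta$, maps training samples of sizes $(m,n)$ and a random seed to a classifier $f$ and a certificate $U$. For each $(\mathcal S,\mathcal T)\in\mathcal C$, on a training event of probability at least $1-\delta$, the output must satisfy
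$$
\mathrm R_{\mathcal T'}(f)\le\overline U(\mathcal S',\mathcal T')+\delta
$$
for every $(\mathcal S',\mathcal T')\in\mathcal C$ with the same marginals as $(\mathcal S,\mathcal T)$. Its *value* $V(\mathcal S,\mathcal T)$ is the expectation of $\overline U(\mathcal S,\mathcal T)$ over training.

Thus the validity of the bound may rely on what training revealed about the marginals, but its claims about labels must be justified by the held-out sample. The training procedure itself is arbitrary.

The second kind uses a single pair of samples and need not exhibit a classifier.

**Definition 3.** A *Bayes certificate* under $\mathcal C$, with tolerance $\delta$, is a certificate $U$ such that $\mathrm R^*_{\mathcal T}\le\overline U(\mathcal S,\mathcal T)+\delta$ on $\mathcal C$. Its *value* is $V=\overline U$.

If $U$ exceeds the target risk of some data-dependent Gibbs classifier with probability at least $1-\delta$, then $U$ is a Bayes certificate. We call either object a *guarantee*. A guarantee is $c$-stable if all the certificates it uses are.

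### 3.3. Illustration on Known Bounds

Any certificate of the form
$$
U=\min\Big\{1,\ \inf_\rho\Big[\frac1m\sum_{i=1}^m\ell_\rho(x_i,y_i)+\mathrm{pen}_\rho\Big]\Big\},\qquad 0\le\ell_\rho\le c,\quad \mathrm{pen}_\rho\ge0,
$$
is $c$-stable. The losses and penalties may depend in any way on the unlabeled inputs of both samples. In particular, the right-hand side of (2), minimized over $\rho$ and clipped at $1$, is a $b'$-stable Bayes certificate under $\mathcal B_{\infty,\beta}$.

Importance-weighted validation [17] illustrates Definition 2. Assume covariate shift, together with any condition on the marginals under which training yields, with probability $1-\delta$, a function $\widehat w:\mathbf X\to[0,\beta]$ within $\delta/2$ of $d\mathcal T_{\mathbf X}/d\mathcal S_{\mathbf X}$ in $L^1(\mathcal S_{\mathbf X})$. For $m\ge\beta^2/\delta^2$, the clipped $\widehat w$-weighted held-out error makes any algorithm a $\beta$-stable validated algorithm.

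## 4. Two Source-Only Guarantees

Suppose that we can predict source labels so well that, to a certificate, they look like independent draws from our predictive distribution $s(\cdot|x)$. A relabeling that preserves $s(\cdot|x)$ is then invisible to the certificate, since target labels are never observed. The certificate must therefore cover the relabeled target as well. We choose the relabeling so that this target is as hard for the competitor as the true target is for us.

### 4.1. A Relabeling That Transfers Errors

In the next lemma, $\widehat s$ is the learner's approximation of $s$, and $\mu$ stands for the unknown target label distribution.

**Lemma 1.** *Let $s,\widehat s$ be distributions on $Y$, let $\widehat y$ be a mode of $\widehat s$, and put $\xi=\min\{1,3|Y|\,\|s-\widehat s\|_1\}$.*

*(i) For each $z\in Y$, there is a kernel $K$ with $Ks=s$ such that, for every distribution $\mu$,*
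$$1-\mu(\widehat y)\le 1-(K\mu)(z)+\xi.$$

*(ii) There is a kernel $K$ with $Ks=s$ such that, for every distribution $\mu$,*
$$1-\mu(\widehat y)\le 2\big(1-\max_z(K\mu)(z)\big)+\xi.$$

*Proof.* Let $d=\|s-\widehat s\|_1$. Since $\widehat y$ is a mode of $\widehat s$, we have $s(z)\le s(\widehat y)+d$ for all $z$, and $s(\widehat y)+d\ge1/|Y|$. In the kernels below, a label that is not moved stays in place.

**(i)** If $z=\widehat y$, take the identity. Now let $z\neq\widehat y$.

If $s(z)\le s(\widehat y)$, always move $z$ to $\widehat y$, and move $\widehat y$ to $z$ with probability $s(z)/s(\widehat y)$, where $0/0=0$. Then $(K\mu)(z)\le\mu(\widehat y)$.

If $s(z)>s(\widehat y)$, always move $\widehat y$ to $z$, and move $z$ to $\widehat y$ with probability $s(\widehat y)/s(z)$. Then
$$
(K\mu)(z)-\mu(\widehat y)\le1-\frac{s(\widehat y)}{s(z)}\le\frac d{s(\widehat y)+d}\le\xi.
$$
In both cases the two moves carry equal mass under $s$, so $Ks=s$.

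**(ii)** Suppose first that $s(\widehat y)\ge1/3$. Move each $y\ne\widehat y$ to $\widehat y$ with probability $1/2$, and move $\widehat y$ to each $y\ne\widehat y$ with probability $s(y)/(2s(\widehat y))$. The latter probabilities sum to at most $1$, and $Ks=s$. Both $\{\widehat y\}$ and its complement have $K\mu$-mass at least $(1-\mu(\widehat y))/2$. Every label $z$ lies outside one of these two sets, which proves the inequality.

Suppose next that $s(\widehat y)<1/3$ and $\max_z s(z)\le1/2$. Redraw the label from $s$. Then $K\mu=s$, and the right-hand side is at least $1$.

In the remaining case $d>1/6$, so $\xi=1$ and the identity works. ∎

### 4.2. The Main Theorem

**Theorem 2.** *Fix $q\in(1,\infty]$, $\beta\ge1$ and $\varepsilon\in(0,1)$. Consider $r$ guarantees that are $c$-stable with tolerance $\delta$, under invariant assumptions $\mathcal C_1,\dots,\mathcal C_r$, and with values $V_1,\dots,V_r$. Put $\gamma_j=1$ if the $j$-th guarantee is a validated algorithm, and $\gamma_j=2$ if it is a Bayes certificate. Let $\kappa=\min\{m,c^2\}$.*

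*There is a source-only learner using*
$$
M\le C\,\big(\kappa\,(m+n^{p})+\ln r\big)
$$
*examples, where $C$ depends only on $(q,\beta,\varepsilon,|Y|)$, whose output $G$ satisfies*
$$
\mathbf E\,\mathrm R_{\mathcal T}(G)\ \le\ \gamma_j\,V_j(\mathcal S,\mathcal T)+2\delta+\varepsilon \tag{3}
$$
*for every $j$ and every $(\mathcal S,\mathcal T)\in\mathcal C_j$ with $\beta_q(\mathcal T_{\mathbf X}\|\mathcal S_{\mathbf X})\le\beta$.*

*Proof.* Let $\theta=(j,\mathcal S,\mathcal T)$ be drawn from a finitely supported prior on the triples allowed in the statement. By Lemma 3 in Appendix A, it suffices to find a learner, depending on this prior, that satisfies (3) on average over $\theta$. All probabilities below include the draw of $\theta$. We write $\mathrm H$ for entropy and $\mathrm I$ for mutual information. A sample is *fresh* if, given $\theta$, it is independent of everything drawn before.

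Put $\tau=\varepsilon/(12n)$. Let $B=(\beta^q/\tau)^{1/(q-1)}$ if $q<\infty$, and $B=\beta$ otherwise. Set
$$
k=\Big\lceil\frac{144\,\kappa\ln|Y|}{\varepsilon^2}\Big\rceil,\qquad N'=\lceil4nB\rceil,
$$
$$
N=2m+\Big\lceil18|Y|^2\Big(\frac{3\beta}\varepsilon\Big)^{\bar p}\Big(2n\ln(7B)+\frac{\ln r}k\Big)\Big\rceil,
$$
and $M=k(N+N')$. Since $nB=O(n^p)$ and $\ln(7B)\le7B$, the number $M$ has the announced order.

**Step 1: hiding target samples in source data.** Let $w=d\mathcal T_{\mathbf X}/d\mathcal S_{\mathbf X}$. Then $\mathbf E_{\mathcal S_{\mathbf X}}(w-B)_+\le\tau$. For finite $q$ this follows from $(w-B)_+\le w^qB^{1-q}$, and for $q=\infty$ the left-hand side is zero.

Since $B\ge1$, there is a probability density $\widetilde w$ with respect to $\mathcal S_{\mathbf X}$ such that $\min\{w,B\}\le\widetilde w\le B$. The corresponding distribution $\widetilde{\mathcal T}_{\mathbf X}$ is within $\tau$ of $\mathcal T_{\mathbf X}$ in total variation.

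Given $\theta$, draw an i.i.d. stream $Z_1,Z_2,\dots$ from $\mathcal S$. Independently, draw a sequence of *pools*, each consisting of $N'$ i.i.d. points from $\mathcal S_{\mathbf X}$. Accept each pool point $x$ independently with probability $\widetilde w(x)/B$. Pool $l$ *succeeds* if at least $2n$ points are accepted. Let $I_l$ be the set of the first $2n$ accepted positions in that case, and $I_l=\emptyset$ otherwise.

Each point is accepted with overall probability $1/B$. Hence the success probability $p_0$ does not depend on $\theta$. The mean waiting time for $2n$ acceptances is $2nB$, so $p_0\ge1/2$ by Markov's inequality. Given $\theta$ and success, the selected points are i.i.d. from $\widetilde{\mathcal T}_{\mathbf X}$. Finally,
$$
\mathrm H(I_l)\le\ln\Big(\tbinom{N'}{2n}+1\Big)\le2n\ln\frac{eN'}{2n}\le2n\ln(7B).
$$

**Step 2: the learner.** Let $\widehat F_t$ consist of $Z_1,\dots,Z_t$ and the first $\lfloor t/N\rfloor$ pools. Let $F_t$ consist of $\widehat F_t$, the index $j$, and the sets $I_l$ of those pools. For a fresh example $(x,y)\sim\mathcal S$, let $s_t(\cdot|x)$ and $\widehat s_t(\cdot|x)$ be the conditional laws of $y$ given $(x,F_t)$ and given $(x,\widehat F_t)$.

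Let $\widehat y_t(x)$ be a mode of $\widehat s_t(\cdot|x)$, with ties broken in a fixed order. The learner outputs the Gibbs classifier $G$ that is uniform over $\widehat y_0,\dots,\widehat y_{kN-1}$. It needs at most $M$ source examples, the pools being obtained by discarding labels. It never sees $j$ or the sets $I_l$.

**Step 3: two entropy estimates.** Put $H_t=\mathrm H(y\,|\,x,F_t)$ and $\widehat H_t=\mathrm H(y\,|\,x,\widehat F_t)$. Since $0\le H_t\le\ln|Y|$, telescoping gives
$$
\frac1{kN}\sum_{t=0}^{kN-1}(H_t-H_{t+N})\le\frac{\ln|Y|}k. \tag{4}
$$
Let $\Omega=(j,I_1,\dots,I_k)$. Taking $Z_{t+1}$ as the fresh example, we obtain, for $t<kN$,
$$
\widehat H_t-H_t\le\mathrm I(Z_{t+1};\Omega\,|\,\widehat F_t)\le\mathrm H(\Omega\,|\,\widehat F_t)-\mathrm H(\Omega\,|\,\widehat F_{t+1}).
$$
Therefore
$$
\frac1{kN}\sum_{t=0}^{kN-1}(\widehat H_t-H_t)\le\frac{\ln r+2kn\ln(7B)}{kN}\le\frac1{18|Y|^2}\Big(\frac\varepsilon{3\beta}\Big)^{\bar p}. \tag{5}
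$$

We also need to know how much fresh data can lower $H_t$. Let $H_t^+=\mathrm H(y\,|\,x,F_t,S^+,T^+)$, where $S^+\sim\mathcal S^N$ and $T^+\sim\widetilde{\mathcal T}_{\mathbf X}^{2n}$ are fresh.

The variable $F_{t+N}$ contains $F_t$, $N$ further source examples, and one further pool with its index set. From this pool, retain only the success indicator and the selected points. The indicator is independent of $\theta$, $F_t$, the $N$ examples and $(x,y)$, taken jointly. Hence $H_{t+N}\le p_0H_t^++(1-p_0)H_t$, and so
$$
0\le H_t-H_t^+\le2(H_t-H_{t+N}). \tag{6}
$$

**Step 4: relabeling.** Fix $t$. Draw fresh training samples $(S^\circ,T^\circ)$ and fresh evaluation samples $(S,T)$, both from $\mathcal S^m\times\widetilde{\mathcal T}_{\mathbf X}^n$. Write $S=(x_i,y_i)_{i\le m}$.

If guarantee $j$ is a validated algorithm, run it on $(S^\circ,T^\circ)$ with an independent seed to obtain $(f,U)$. Let $K_x$ be the kernel of Lemma 1(i) for $s_t(\cdot|x)$, $\widehat s_t(\cdot|x)$ and $z=f(x)$. If guarantee $j$ is a Bayes certificate $U$, use Lemma 1(ii) instead. In both cases, let $\xi_t(x)$ be the quantity $\xi$ of the lemma.

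Apply the lemma with $\mu=\mathcal T(\cdot|x)$ and integrate over $\mathcal T_{\mathbf X}$. In the two cases, respectively,
$$
\mathrm R_{\mathcal T}(\widehat y_t)\le\mathrm R_{K\mathcal T}(f)+\mathbf E_{\mathcal T_{\mathbf X}}\xi_t,
\qquad
\mathrm R_{\mathcal T}(\widehat y_t)\le2\,\mathrm R^*_{K\mathcal T}+\mathbf E_{\mathcal T_{\mathbf X}}\xi_t. \tag{7}
$$

Let $S'$ be obtained from $S$ by independently replacing each $y_i$ with $y_i'\sim K_{x_i}(\cdot|y_i)$. Condition on $\theta$, $F_t$, the training samples and the seed. Then $K$ is a fixed relabeling, and $S'\sim(K\mathcal S)^m$. The pair $(K\mathcal S,K\mathcal T)$ belongs to $\mathcal C_j$ and has the original marginals. Definition 2 or 3 therefore bounds the first term on the right of (7).

It remains to account for the truncation. Replacing one sample from $\mathcal T_{\mathbf X}^n$ by one from $\widetilde{\mathcal T}_{\mathbf X}^n$ changes the mean of a $[0,1]$-valued quantity by at most $n\tau$. For a validated algorithm, we pay this once for the training event and once for the evaluation. For a Bayes certificate, we pay it once, with a factor $2$. In both cases,
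$$
\mathbf E\,\mathrm R_{\mathcal T}(\widehat y_t)\le\mathbf E\big[\gamma_jU(S',T)\big]+2\delta+2n\tau+\mathbf E\,\mathbf E_{\mathcal T_{\mathbf X}}\xi_t. \tag{8}
$$
The same count gives
$$
\mathbf E\big[\gamma_jU(S,T)\big]\le\mathbf E\big[\gamma_jV_j(\mathcal S,\mathcal T)\big]+2n\tau. \tag{9}
$$

**Step 5: the certificate does not detect the relabeling.** Let $W$ consist of $F_t$, the training samples, the seed, $T$, and $x_1,\dots,x_m$. It determines $\gamma_j$, the relabeling $K$, and the certificate as a function of the $m$ labels.

Let $P$ and $P'$ be the conditional laws of $(y_i)_{i\le m}$ and $(y_i')_{i\le m}$ given $W$, and let $Q=\bigotimes_i s_t(\cdot|x_i)$. The kernel $\bigotimes_iK_{x_i}$ maps $P$ to $P'$ and fixes $Q$. Thus $\mathrm{KL}(P'\|Q)\le\mathrm{KL}(P\|Q)$. By the chain rule and (6),
$$
\begin{aligned}
\mathbf E\,\mathrm{KL}(P\|Q)&=mH_t-\sum_{i=1}^m\mathrm H(y_i\,|\,W,y_1,\dots,y_{i-1})\\
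&\le m(H_t-H_t^+)\ \le\ 2m(H_t-H_{t+N}).
\end{aligned}
$$
For the first inequality, observe that besides $x_i$, $F_t$ and the independent seed, the conditioning involves only $2n$ fresh points from $\widetilde{\mathcal T}_{\mathbf X}$ and fewer than $2m\le N$ fresh source examples.

Lemma 2 in Appendix A now compares both $P$ and $P'$ with $Q$. Using $\gamma_j\le2$ and Jensen's inequality, we get
$$
\mathbf E\big[\gamma_jU(S',T)\big]-\mathbf E\big[\gamma_jU(S,T)\big]\le4\,\mathbf E\sqrt{\frac{\kappa\,\mathrm{KL}(P\|Q)}{2m}}\le4\sqrt{\kappa\,(H_t-H_{t+N})}. \tag{10}
$$

**Step 6: conclusion.** We have $\widehat H_t-H_t=\mathbf E\,\mathrm{KL}\big(s_t(\cdot|x)\,\|\,\widehat s_t(\cdot|x)\big)$ for a fresh $x\sim\mathcal S_{\mathbf X}$. Pinsker's inequality, (1) and Jensen's inequality give
$$
\mathbf E\,\mathbf E_{\mathcal T_{\mathbf X}}\xi_t\le\beta\,\big(18|Y|^2(\widehat H_t-H_t)\big)^{1/\bar p}.
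$$
Combine this with (8), (9) and (10), and average over $t$. By concavity, (4) and (5),
$$
\mathbf E\,\mathrm R_{\mathcal T}(G)\le\mathbf E\big[\gamma_jV_j(\mathcal S,\mathcal T)\big]+2\delta+4n\tau+4\sqrt{\frac{\kappa\ln|Y|}k}+\frac\varepsilon3 .
$$
Each of the last three terms is at most $\varepsilon/3$. ∎

### 4.3. Meaningful Quantities and Connection with Other Assumptions

The benchmark in (3) depends on the target, while the learner does not. On a favorable target, the learner obtains the small risk that the adaptive method would have certified there. For a bounded ratio and a stable certificate, $M=O(m+n)$: at fixed accuracy, each unlabeled target example can be replaced by a constant number of labeled source examples. The target sample remains useful for finding out what the risk is.

The assumptions $\mathcal C_j$ may be impossible to test, and some may be false for the pair at hand. The learner competes with every guarantee whose assumption is true, at an additive cost of order $\ln r$.

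*On invariance.* This condition cannot be dropped. Let $y$ be uniform on $\{-1,+1\}$ under $\mathcal S$, and let $x$ equal $y$ or $0$ with probability $1/2$ each. Assume that the target is one of the two domains $\mathcal S(\cdot\,|\,y=\sigma)$, both of which have $\beta_\infty=2$. One nonzero target point reveals a perfect classifier, whereas a source-only learner has risk at least $1/4$ on one of the two targets. This is an instance of label shift.

The cluster assumption and the existence of a hypothesis that is good on both domains [2, 19] are not invariant either. Theorem 2 identifies such prior knowledge about labels as necessary for target data to offer a larger certified gain, as long as the source covers the target.

## 5. Generalization Guarantees for All Targets

PAC-Bayesian bounds hold with high probability for all posteriors at once. Averaging gives a statement of the same form for targets.

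**Corollary 1.** *In the setting of Theorem 2, let $\delta'\in(0,1)$. There is a source-only learner using $O\big((\kappa(m+n^p)+\ln r)\ln\frac e{\delta'}\big)$ examples with the following property. For every $\mathcal S$, with probability at least $1-\delta'$,*
$$
\mathrm R_{\mathcal T}(G)\le\gamma_jV_j(\mathcal S,\mathcal T)+2\delta+\varepsilon
$$
*simultaneously for all $j$ and $\mathcal T$ such that $(\mathcal S,\mathcal T)\in\mathcal C_j$ and $\beta_q(\mathcal T_{\mathbf X}\|\mathcal S_{\mathbf X})\le\beta$.*

*Proof.* Run the learner of Theorem 2, with accuracy $\varepsilon/2$, on $L$ independent samples. Let $G$ be the average of the outputs, and $\overline G=\mathbf E\,G$. The risk is affine, so $\mathrm R_{\mathcal T}(\overline G)\le\gamma_jV_j+2\delta+\varepsilon/2$ for all admissible $j$ and $\mathcal T$.

In $L^2(\mathcal S_{\mathbf X};\mathbb R^Y)$, Gibbs classifiers have norm at most $1$ and mutual distance at most $\sqrt2$. Thus $\mathbf E\|G-\overline G\|\le L^{-1/2}$. By McDiarmid's inequality, with probability at least $1-\delta'$,
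$$
\|G-\overline G\|\le\frac{1+\sqrt{\ln(1/\delta')}}{\sqrt L}.
$$
Apply (1) to $\xi(x)=\max_y|G(y|x)-\overline G(y|x)|$. Every admissible target satisfies
$$\mathrm R_{\mathcal T}(G)\le\mathrm R_{\mathcal T}(\overline G)+\beta\,\|G-\overline G\|^{2/\bar p}.$$
Taking $L=\lceil2(2\beta/\varepsilon)^{\bar p}\ln(e/\delta')\rceil$ makes the last term at most $\varepsilon/2$. ∎

We now specialize to Theorem 1. Consider $r$ configurations $(\mathcal H_j,\pi_j,a_j,b_j,\beta^{(j)})$, with $b_j\le1$ and $1\le\beta^{(j)}\le\beta$. Let $U_j$ be the right-hand side of (2) for configuration $j$, minimized over $\rho$ and clipped at $1$.

**Corollary 2.** *There is a source-only learner using $O\big((m+n+\ln r)\ln\frac e{\delta'}\big)$ examples such that, with probability at least $1-\delta'$, for every target $\mathcal T$,*
$$
\mathrm R_{\mathcal T}(G)\le\min_{j:\ \beta^{(j)}\ge\beta_\infty(\mathcal T\|\mathcal S)}2\,\overline U_j(\mathcal S,\mathcal T)+2\delta+\varepsilon .
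$$

*Proof.* Each $U_j$ is a $2\beta$-stable Bayes certificate under $\mathcal B_{\infty,\beta^{(j)}}$, and $\beta_\infty(\mathcal T_{\mathbf X}\|\mathcal S_{\mathbf X})\le\beta_\infty(\mathcal T\|\mathcal S)$. Apply Corollary 1. ∎

The quantity $2\overline U_j$ is the expected optimized majority vote guarantee of [1]. It is thus attained with the best valid configuration for each target, without target data or hyperparameter selection.

For the bound (2) alone, a source-only counterpart with a larger constant already follows from the second-order inequality of Masegosa et al. [18]. The proof above uses only soundness and stability. It therefore applies equally to any stable improvement of (2) under an invariant assumption, whether it comes from a C-bound, a learned prior, a learned representation or a multiclass extension.

## 6. Optimality of the Two Guarantees

In this section, $Y=\{-1,+1\}$.

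### 6.1. The Number of Source Examples

**Theorem 3.** *Fix $q\in(1,\infty]$ and $\beta\ge2$. There are constants $c_0,c_1>0$ such that the following holds whenever $c_0\le c\le m$ and $n\ge1$. On some finite $\mathbf X$, there is a $c$-stable Bayes certificate $U$ under $\mathcal B_{q,\beta}$, with tolerance $0.01$, such that every source-only learner with*
$$
M\le c_1\big(c\,(m+n)+n^p\big)
$$
*has expected target risk at least $1/4$ on some pair in $\mathcal B_{q,\beta}$ that satisfies covariate shift and $\overline U\le0.03$. If $n\ge m$, the same holds with a validated algorithm of value at most $0.03$ on that pair.*

For fixed $q$, $\beta\ge2$ and $\varepsilon\le0.1$, Theorems 2 and 3 therefore match in two regimes.

| Certificates | Divergence | Source examples required |
|---|---|---|
| $c$-stable, for a constant $c\ge c_0$ | $\beta_q$, with $1<q\le\infty$ | $\Theta\big(m+n^{q/(q-1)}\big)$ |
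| arbitrary | $\beta_\infty$ | $\Theta\big(m(m+n)\big)$ |

*Proof.* Let $\alpha=0.01$, $\lambda=\beta(\beta/\alpha)^p$ and $\omega=\alpha/\lambda$. On $\mathcal B_{q,\beta}$, every event $A\subseteq\mathbf X\times Y$ satisfies
$$
\mathcal T(A)\le\beta\,\mathcal S(A)^{1/p}\le\alpha+\lambda\,\mathcal S(A). \tag{11}
$$
We give one construction for each term of the lower bound. The theorem follows by taking the stronger of the two.

**(i) The term $c(m+n)$.** The hard pairs are a variant of those of Ben-David and Urner [4], and the certificate counts collisions.

Put $(\ell,\ell')=(n,m)$ if $n\ge m$, and $\ell=\ell'=\lfloor m/2\rfloor$ otherwise. Then $\ell'\ge m/3$ and $\ell\ge(m+n)/6$. Let $D$ be the largest even integer not exceeding $\omega^2c\ell/4608$. For $c_0$ large enough, $D\ge2\ell$ and $D=\Omega(c(m+n))$. Moreover,
$$
\Lambda:=\frac{\omega^2\ell\ell'}{64D}\ge\frac{24m}c\ge24.
$$
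Take $\mathbf X=\{1,\dots,D/2\}\times\{-1,+1\}$. The *match* of two multisets of points is the sum, over $x$, of the smaller of the two multiplicities of $x$.

*Case $n\ge m$.* For $\sigma\in Y$, let $J_\sigma$ be the match between $T$ and the source points labeled $-\sigma$. Put
$$U_\sigma=\min\{1,\,2\alpha+J_\sigma/\Lambda\},\qquad U=\min_\sigma U_\sigma.$$
Let $A=\{x:\mathcal S(x,-\sigma)<\mathcal T_{\mathbf X}(x)\}$. By (11), the constant classifier $\sigma$ satisfies
$$
\mathrm R_{\mathcal T}(\sigma)\le\mathcal T_{\mathbf X}(\mathbf X\setminus A)+\alpha+\lambda\,\mathcal S(A\times\{-\sigma\})\le\alpha+\lambda\sum_x\min\{\mathcal T_{\mathbf X}(x),\mathcal S(x,-\sigma)\}.
$$
If the last sum is below $\omega$, then $\mathrm R_{\mathcal T}(\sigma)\le2\alpha\le U_\sigma$. Otherwise, Lemma 4 in Appendix B gives $U_\sigma=1$, except with probability $2e^{-6}<0.005$. A union bound shows that $U$ is a Bayes certificate with tolerance $0.01$.

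*Case $n<m$.* Let $J$ be the match between the positive points among the first $\ell$ source examples and the negative points among the next $\ell$. Put $U=\min\{1,2\alpha+J/\Lambda\}$.

If $\sum_x\min\{\mathcal S(x,+1),\mathcal S(x,-1)\}<\omega$, the source Bayes classifier has target risk at most $2\alpha$ by (11). Otherwise, Lemma 4 gives $U=1$, except with probability $0.005$. Again, $U$ is a Bayes certificate.

In both cases, changing one label changes a match by at most $1$. Since $1/\Lambda\le c/m$, all these certificates are $c$-stable.

*The hard pairs.* For $u\in\{-1,+1\}^{D/2}$, let $\mathcal S_u$ have a uniform marginal and give the label $z\,u_i$ to the point $(i,z)$. Let $\mathcal T_{u,\sigma}=\mathcal S_u(\cdot\,|\,y=\sigma)$. These pairs satisfy covariate shift and $\beta_\infty=2$. The relevant match is zero, so $U=2\alpha$.

The average of a learner's risks on $\mathcal T_{u,+1}$ and $\mathcal T_{u,-1}$ is its risk on $\mathcal S_u$. For uniform $u$, it errs with probability $1/2$ on every index $i$ absent from its sample. Its average risk is thus at least $\frac12(1-2M/D)$, which is at least $1/4$ when $M\le D/4$.

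When $n\ge m$, choose the $\sigma$ that minimizes $U_\sigma$ on the training samples, and output $(\sigma,U_\sigma)$. This is a validated algorithm. On a hard pair the wrong constant has risk $1$, so it is chosen with probability less than $0.005$. The value is therefore at most $0.025$.

**(ii) The term $n^p$.** We may assume $q<\infty$ and $n\ge50$, since otherwise $n^p=O(n)$. Here, a point that is rare in the source reveals the whole labeling.

Put $\eta=5/n$, $\eta'=\eta^p$, $D=\lceil1/\eta'\rceil$ and $\mathbf X=\{1,\dots,D\}\sqcup\{-1,+1\}^D$. For $u\in\{-1,+1\}^D$, let $f_u$ give the label $u_i$ to the integer $i$, and the label $+1$ to every vector. Both $\mathcal S_u$ and $\mathcal T_u$ are labeled by $f_u$. They give masses $\eta'$ and $\eta$, respectively, to the vector $u$, and spread the remaining mass uniformly over the integers. Then
$$
\beta_q(\mathcal T_u\|\mathcal S_u)^q=\eta^q\eta'^{\,1-q}+(1-\eta)^q(1-\eta')^{1-q}\le2.
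$$

Let $v$ be the first vector in $T$, or a fixed vector if there is none. With $\widehat{\mathrm R}_S$ the empirical source risk, put
$$U=\min\{1,\,2\alpha+\lambda\,\widehat{\mathrm R}_S(f_v)\}.$$
This certificate is $\lambda$-stable, hence $c$-stable if $c_0\ge\lambda$. Since $v$ is independent of $S$, Hoeffding's inequality and (11) give $\mathrm R_{\mathcal T}(f_v)\le U$, except with probability $e^{-2m\omega^2}$. This is at most $0.01$ for $c_0$ large enough.

On $(\mathcal S_u,\mathcal T_u)$, we have $\overline U\le2\alpha+e^{-5}<0.03$. Taking $v$ from a training sample gives a validated algorithm with the same value.

Finally, let $u$ be uniform and $M\le1/(10\eta')=\Omega(n^p)$. With probability at least $0.9^3$, the source sample contains no vector and the target test point is an integer absent from that sample. The learner then errs with probability $1/2$. Its average risk exceeds $1/4$. ∎

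Construction (ii) also shows that Theorem 2 needs a coverage condition on the marginals. Take $\eta'=0$, $n\ge500$ and $D$ arbitrarily large. The pairs still satisfy the invariant assumption that $\mathcal T(A)\le\alpha+\lambda\mathcal S(A)$ for all $A$, under which the certificate remains sound. Yet no sample size independent of $D$ suffices.

### 6.2. The Factor Two

**Theorem 4.** *For every $\gamma\in[0,2)$, there are $\beta,m,n$, numbers $\delta,\varepsilon>0$, and a $\beta$-stable Bayes certificate $U$ under $\mathcal B_{\infty,\beta}$ with tolerance $\delta$, such that no source-only learner, whatever its sample size, satisfies $\mathbf E\,\mathrm R_{\mathcal T}(G)\le\gamma\,\overline U+2\delta+\varepsilon$ on all of $\mathcal B_{\infty,\beta}$.*

*Proof.* Let $\beta\ge2$ be an integer and $\mathbf X=\{1,\dots,\beta\}$. A fair coin has risk $1/2$. For every $i$, the constant classifier $+1$ has target risk at most $\mathcal T_{\mathbf X}(x\ne i)+\beta\,\mathcal S(i,-1)$. Let $U$ be the minimum of $1/2$ and the empirical versions of these $\beta$ quantities. It is $\beta$-stable. Since $\mathbf X$ is finite, its tolerance $\delta$ tends to $0$ as $m$ and $n$ grow.

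Under $\mathcal S$, let $x$ be uniform and, independently, let $y=-1$ with probability $1/\beta$. The targets $\mathcal T_i=\mathcal S(\cdot\,|\,x=i)$ and $\mathcal T_-=\mathcal S(\cdot\,|\,y=-1)$ all have $\beta_\infty=\beta$. We have $\overline U\le1/\beta$ on each $\mathcal T_i$, and $\overline U\le1/2$ on $\mathcal T_-$.

Let $\zeta$ be the probability that the learner predicts $-1$ at a uniform point. Its average risk over the $\mathcal T_i$ is at least $\zeta/2$, and its risk on $\mathcal T_-$ is $1-\zeta$. With $\varepsilon'=2\delta+\varepsilon$, the stated guarantee would give
$$
\frac\zeta2\le\frac2\beta+\varepsilon'\qquad\text{and}\qquad1-\zeta\le\frac\gamma2+\varepsilon'.
$$
Hence $\gamma\ge2-8/\beta-6\varepsilon'$, which fails for large $\beta$ and small $\varepsilon'$. ∎

This example explains the difference between the two factors in Theorem 2. The target sample can tell a Gibbs classifier when to toss a coin rather than risk a certain error. A deterministic classifier that is fixed before validation cannot benefit in this way.

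## 7. Conclusion and Future Work

We have studied certified domain adaptation under divergence bounds, covariate shift and conditions on the marginals. When the source covers the target, every validated guarantee can be attained without target data, and every other sound guarantee can be attained up to an optimal factor $2$. The cost is linear for stable bounds under a bounded ratio. Under a bound on $\beta_q$, it is governed by the exponent $q/(q-1)$.

Several questions remain open. Firstly, our learner comes from a minimax argument and is not claimed to be efficient, so target data may still save computation. Secondly, we have not optimized the dependence on $\varepsilon$, $\beta$ and $|Y|$. Lastly, outside the two regimes of Section 6.1, a gap remains between $\min\{m,c^2\}(m+n^p)$ and $c(m+n)+n^p$.

## Appendix A. Some Tools

The first lemma is a standard transportation inequality; see [20].

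**Lemma 2.** *Let $Q$ be a product distribution on $Y^m$. Let $\varphi:Y^m\to[0,1]$ change by at most $c/m$ when one coordinate changes, and put $\kappa=\min\{m,c^2\}$. For every distribution $P$ on $Y^m$,*
$$
|\mathbf E_P\varphi-\mathbf E_Q\varphi|\le\sqrt{\frac{\kappa\,\mathrm{KL}(P\|Q)}{2m}}.
$$

*Proof.* For real $u$, the quantity $\ln\mathbf E_Q\,e^{u(\varphi-\mathbf E_Q\varphi)}$ is at most $u^2/8$ by Hoeffding's lemma, and at most $u^2c^2/(8m)$ by the bounded differences inequality. The change of measure inequality gives
$$u(\mathbf E_P\varphi-\mathbf E_Q\varphi)\le\mathrm{KL}(P\|Q)+\frac{u^2\kappa}{8m}.$$
Optimize over $u$. ∎

The second is the classical minimax theorem of decision theory, in the form we need.

**Lemma 3.** *Fix $M$. Let each $\theta\in\Theta$ specify a pair of domains and a real number $\Gamma(\theta)$. Suppose that, for every finitely supported prior on $\Theta$, some source-only learner has average expected target risk at most $\mathbf E\,\Gamma(\theta)$. Then one source-only learner has expected target risk at most $\Gamma(\theta)$ for every $\theta$.*

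*Proof.* A learner is a nonnegative function on $(\mathbf X\times Y)^{M+1}$ that sums to $1$ over the last label. Equip this space with the product of copies of $\nu$ and of the counting measure. Up to null sets, the learners form a convex, bounded, weak-\* closed subset of $L^\infty$, which is weak-\* compact. For each $\theta$, the expected risk is affine and weak-\* continuous, because $\mathcal S^M\times\mathcal T$ has a density.

By compactness, it is enough to satisfy the constraints of a finite set $\Theta_0$. The attainable vectors $(\text{risk}(\theta)-\Gamma(\theta))_{\theta\in\Theta_0}$ form a compact convex set. If this set missed the nonpositive orthant, strict separation would give a prior on $\Theta_0$ under which every learner has a positive average excess. This contradicts the hypothesis. ∎

## Appendix B. A Collision Lemma

**Lemma 4.** *Let $P,Q$ be sub-probability measures on $D$ points, with $\sum_x\min\{P(x),Q(x)\}\ge\omega>0$. Make $\ell$ draws from $P$ and $\ell'$ draws from $Q$, all independent, where $\ell'\le\ell\le D/2$ and a draw is void with the missing probability. Put $\Lambda=\omega^2\ell\ell'/(64D)$. Then the match of the two resulting multisets is at least $\Lambda$, except with probability at most $2e^{-\Lambda/4}$.*

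*Proof.* Let $v=\omega/(2D)$. We have $\sum_x\lfloor\min\{P(x),Q(x)\}/v\rfloor\ge2D-D=D$. We can therefore refine the draws using $D$ disjoint *cells*, each attached to a point, so that every draw falls in each cell with probability $v$ and then equals the attached point. The match is at least the number of cells hit by both samples.

Since $\ell\le D/2$, each draw from $P$ hits a new cell with conditional probability at least $vD/2=\omega/4$. By Chernoff's bound, these draws hit at least $\omega\ell/8$ cells, except with probability $e^{-\omega\ell/32}$. Since $\Lambda\le\omega\ell/16$, this probability is at most $e^{-\Lambda/4}$.

Condition on such an outcome. As long as the draws from $Q$ have hit fewer than $\Lambda$ of these cells, the next draw hits a new one with probability at least $v\omega\ell/16=2\Lambda/\ell'$. The probability of ending below $\Lambda$ is thus at most
$$\Pr\big(\mathrm{Bin}(\ell',2\Lambda/\ell')<\Lambda\big)\le e^{-\Lambda/4}.$$
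Adding the two failure probabilities proves the lemma. ∎
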